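# Would a risk-averse prophet bet properly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper betting turns an accuracy edge over a prediction market, under any strictly proper scoring rule, into expected profit. We ask whether a forecaster who believes her own forecast can obtain such a guarantee with bets she is willing to place. Call a bet *dominated* if every risk-averse trader holding her forecast prefers one and the same alternative. We study frictionless markets in two settings: one event with $K\ge3$ outcomes, and portfolios of binary events that she regards as independent. In both, every strictly proper rule other than the logarithmic rule has an instance where she beats the market and **every** undominated risky bet loses in expectation.

For the Brier rule we find how large an edge prevents this. On one event, the sharp threshold for the ratio of her squared error to the market's is $K/(2\lfloor K^2/4\rfloor)$. On binary portfolios, no positive ratio suffices.

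Under the logarithmic rule with $K\ge3$, a smooth expected-utility maximizer satisfying the Inada conditions profits from every edge, at every wealth level, exactly when the slope of her risk tolerance lies between $0$ (proper betting) and $1$ (Kelly betting). The upper bound alone characterizes who profits from realized edges when reinvesting myopically.

## 1 Introduction

Forecasters are ranked by scoring rules, but prediction markets pay them in money. Gu, Kagan, Sun, Wu and Xu (2026) connect the two. To each strictly proper rule they attach a *proper* betting strategy which, given enough liquidity, has positive expected profit whenever the forecast outscores the price. They call this property *robust profitability* and show that it essentially determines the direction of the bet as the forecast approaches the price. They also give an example in which a Kelly bettor beats the market in Brier score and still loses.

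That theory tells the forecaster what to buy without asking what she wants. Yet her forecast is a belief, and it lets her compare bets. Perhaps Kelly betting is merely the wrong attitude to risk, and some other trader would choose a robustly profitable bet under the Brier rule. If no trader would, then accuracy under that rule does not guarantee profit to any risk-averse person who acts on her own forecast.

**Our main contribution** is to determine for which rules, and for which traders, self-interest is robustly profitable. The first result allows all risk-averse utilities at once and assumes no smoothness of the rule.

**Theorem** (Informal version of Theorem 1). *Consider a frictionless market on one event with at least three outcomes, or on portfolios of binary events that the forecaster regards as independent. Under the logarithmic rule, proper betting is undominated. Under every other strictly proper rule, there is an instance in which the forecaster outperforms the market and all undominated risky bets lose in expectation.*

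The failure is not confined to small edges. On a binary portfolio, the forecaster's squared error can be a millionth of the market's while every undominated risky bet loses. On one event, we compute the exact error ratio below which some undominated strategy is guaranteed to profit (Theorem 2).

This leaves the logarithmic rule, and the question of which traders it rewards.

**Theorem** (Informal version of Theorem 3). *In a frictionless market with at least three outcomes, a smooth expected-utility maximizer satisfying the Inada conditions is robustly profitable at every wealth level if and only if the rule is logarithmic and her risk tolerance $T$ satisfies $0\le T'\le1$.*

The endpoint $T'=0$ is logarithmic proper betting, and $T'=1$ is Kelly betting. The two strategies that Gu et al. contrast are thus the extremes of one class. We then treat myopic reinvestment, the regret of market prices, and convex trading costs.

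### 1.1 Additional related work

**Scoring rules and utility.** Kelly (1956) showed, in effect, that a log-utility bettor's log return is her logarithmic score gap. Jose, Nau and Winkler (2008) relate utilities with linear risk tolerance to scoring rules that depend on a baseline such as the price; see also Johnstone (2011). There the score is tailored to the bettor and measures her utility. Our rule is fixed independently of the price, and the guarantee concerns money. Liu and Saona (2026) study the different problem of eliciting beliefs from risk-averse agents. The logarithmic rule has other characterizations, through locality (Bernardo, 1979), data processing (Jiao et al., 2014) and e-processes (Polson, Sokolov and Zantedeschi, 2026). To our knowledge, the one given here is new.

**Portfolio choice.** Lemma 1 is a classical property of efficient payoffs (Dybvig, 1988). Lemma 3 uses the symmetrization argument of Samuelson (1967) and a conditioning step akin to the statistical arbitrage of Bondarenko (2003). Convexity of $1/u'$ is the familiar condition that prudence be at most twice risk aversion. Gollier (2001) treats this condition and the two-point comparison technique that we use for Theorem 3.

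**Learning in markets.** Tracking likelihood ratios by marginal utilities is standard in the study of market selection (Sandroni, 2000; Blume and Easley, 2006). Beygelzimer, Langford and Pennock (2012) prove that a market of Kelly bettors has bounded logarithmic regret, and ask whether markets can be altered to achieve this for other utilities. Corollary 1 determines when no alteration is needed.

## 2 Preliminaries

**Notation.** Let $\Delta$ be the probability simplex on $[K]=\{1,\dots,K\}$ and $\Delta^\circ$ its relative interior. We write $\mathbf 1_k$ and $\mathbf 1_P$ for indicator vectors, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{logit}x=\log\frac{x}{1-x}$.

**Prediction markets.** An *instance* consists of a forecast $p\in\Delta^\circ$, a price $q\in\Delta^\circ$ and a ground truth $p^*\in\Delta$. Markets are frictionless except in Section 3.4.3. A position $s\in\mathbb R^K$ has *profit vector* $\pi_k=s_k-s\cdot q$ and expected profit $p^*\cdot\pi$. The available profit vectors are those with $q\cdot\pi=0$. A position is *risky* if $\pi\ne0$.

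A *binary portfolio* consists of finitely many events $y_i\in\{0,1\}$ with scalar forecasts, prices and truths $p_i,q_i,p_i^*$. A position $(s_i)$ earns $\sum_i s_i(y_i-q_i)$. Scores are summed over events, and the forecaster regards the events as independent.

**Scoring rules.** A rule $S:\Delta^\circ\times[K]\to\mathbb R$ has *score gap* $g_k(p,q)=S(p,k)-S(q,k)$. It is *strictly proper* if $D(q,p):=-q\cdot g(p,q)>0$ for all $p\ne q$. Here $D$ is the Bregman divergence of the rule, and
$$D(q,p)+D(p,q)=(p-q)\cdot g(p,q).\tag{1}$$
A rule is *logarithmic* if $S(p,k)=c\log p_k+a_k$ with $c>0$. The Brier rule is $S(p,k)=-\|\mathbf 1_k-p\|^2$.

The forecaster *outperforms* the market if $p^*\cdot g(p,q)>0$. A strategy, which assigns a position to each $(p,q)$, is *robustly profitable* if its expected profit is positive whenever she outperforms the market. The proper bet of Gu et al. has profit vector $\pi_k=g_k(p,q)+D(q,p)$, so it is robustly profitable.

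**Risk-averse forecasters.** Our standard of rationality is weak: we only exclude bets that all risk-averse traders would agree to replace.

**Definition 1** (Dominated position). A position with profit $X$ is *dominated* if another position, with profit $X'$, satisfies $\mathbb E_p u(X')>\mathbb E_p u(X)$ for every strictly increasing, strictly concave $u:\mathbb R\to\mathbb R$.

A utility $u$ on $I=(\underline w,\infty)$, where $\underline w\ge-\infty$, is *regular* if it is $C^2$, has $u''<0$, and $u'$ maps $I$ onto $(0,\infty)$ (the Inada conditions). Put $h=1/u'$. The *risk tolerance* is $T=-u'/u''=h/h'$. At wealth $w$, the optimal profit vector is the unique solution of
$$q\cdot\pi=0,\qquad h(w+\pi_k)=\mu\,p_k/q_k\quad\text{for some }\mu>0.\tag{2}$$
It is risky when $p\ne q$. It is also undominated, because (2) still certifies optimality after $u$ is modified, away from the relevant wealth levels, to be defined on all of $\mathbb R$.

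We often read (2) backwards: *any* $\pi$ with $q\cdot\pi=0$ and all $w+\pi_k\in I$ is optimal for the forecast $p_k\propto q_k\,h(w+\pi_k)$.

## 3 A theory of rational betting for prediction markets

Two examples show that both the rule and the trader matter.

**Example 1** (A Brier edge that no risk-averse trader collects). Let $p=(0.56,0.07,0.37)$, $q=(0.45,0.10,0.45)$ and $p^*=(0.44,0.41,0.15)$. The forecaster outperforms the market, since $\|p-p^*\|^2=0.1784<0.1862=\|q-p^*\|^2$. By Lemma 1 below, undominated positions satisfy $s_1\ge s_3\ge s_2$. Their expected profit is
$$-0.01(s_1-s_3)-0.31(s_3-s_2),$$
which is negative whenever they are risky. The proper bet $(0.22,-0.06,-0.16)$ profits, but it is dominated.

**Example 2** (A logarithmic edge lost by a bold trader). Let $u(w)=\sqrt w$, let $q$ be uniform on three outcomes, and let $p=(0.60,0.35,0.05)$. By (2), final wealth is proportional to $p_k^2$. If outcome 2 occurs, the forecaster has the better logarithmic score and loses about 24% of her wealth.

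**Definition 2** (Trap). A *trap* for $S$ is an instance in which the forecaster outperforms the market under $S$, yet every undominated risky position has negative expected profit.

### 3.1 Only the logarithmic rule has no traps

**Theorem 1.** *Let $S$ be strictly proper.*

*(a) If $K\ge3$, then $S$ has a trap on a single event if and only if it is not logarithmic.*

*(b) If $K=2$, then $S$ has a trap on some binary portfolio if and only if it is not logarithmic.*

*For a logarithmic rule, proper betting is undominated in both settings.*

*Proof for logarithmic rules.* The proper bet has $\pi_k=c\log(p_k/q_k)+\text{const}$, which solves (2) for $u(w)=-e^{-w/c}$. On a portfolio, this expected utility factors over the independent events, so proper betting is again optimal. It is therefore undominated. Since it is robustly profitable, there are no traps. ∎

For the converse in (a), call $\pi$ *monotone* if $p_i/q_i>p_j/q_j$ implies $\pi_i\ge\pi_j$.

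**Lemma 1** (Monotonicity). *Undominated profit vectors are monotone. If $p\neq q$, every nonzero monotone profit vector has $(p-q)\cdot\pi>0$.*

*Proof.* Suppose $p_i/q_i>p_j/q_j$ and $\pi_i<\pi_j$. Buy $\epsilon/p_i$ more shares of $i$ and sell $\epsilon/p_j$ shares of $j$. For small $\epsilon$, this is a mean-preserving contraction of the payout under $p$. It also lowers the cost by $\epsilon(q_j/p_j-q_i/p_i)>0$. So $\pi$ is dominated.

For the second claim, write
$$(p-q)\cdot\pi=\tfrac12\sum_{i,j}q_iq_j(\pi_i-\pi_j)(p_i/q_i-p_j/q_j).$$
All terms are nonnegative. If all vanish, then $\pi_i=\pi_j$ whenever the ratios differ. As the ratios are not all equal, $\pi$ is then constant, hence zero. ∎

**Lemma 2** (Separation). *Fix $p\ne q$. If no $p^*$ makes $(p,q,p^*)$ a trap, then some monotone profit vector satisfies $\pi\ge g(p,q)$ coordinatewise.*

*Proof.* The monotone profit vectors form a polyhedral cone $\mathcal M$. Suppose $g$ lies outside the closed cone $\mathcal M-\mathbb R^K_+$. Separation gives $r\in\Delta$ with $r\cdot g>0\ge r\cdot\pi$ for all $\pi\in\mathcal M$. Put
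$$p^*=(1-\epsilon)r+\epsilon q-\epsilon^2(p-q).$$
For small $\epsilon>0$ we have $p^*\in\Delta^\circ$ and $p^*\cdot g>0$. By Lemma 1, $p^*\cdot\pi<0$ for all nonzero $\pi\in\mathcal M$, so this is a trap. ∎

*Proof of Theorem 1(a).* Assume that $S$ has no trap. Put $d_{ij}(p)=S(p,i)-S(p,j)$ and $x_{ij}(p)=\log(p_i/p_j)$.

*Step 1: if $x_{ij}(p)>x_{ij}(q)$, then $d_{ij}(p)\ge d_{ij}(q)$.* Lemma 2 gives a monotone $\pi=g+b$ with $b\ge0$. Since $q\cdot b=D(q,p)$, we have $b_i\le D(q,p)/q_i$. Since $\pi_i\ge\pi_j$,
$$d_{ij}(p)-d_{ij}(q)=g_i-g_j\ge-D(q,p)/q_i.$$
Apply this to consecutive points $q^t=q+\frac tm(p-q)$, $t=0,\dots,m$, along which $x_{ij}$ strictly increases. By (1) and telescoping,
$$\sum_{t<m}D(q^t,q^{t+1})\le\frac1m(p-q)\cdot g(p,q).$$
Thus $d_{ij}(p)-d_{ij}(q)\ge-\dfrac{(p-q)\cdot g(p,q)}{m\min(p_i,q_i)}$. Now let $m\to\infty$.

*Step 2: score differences are affine in log odds.* Define $F_{ij}(a)=\inf\{d_{ij}(p):x_{ij}(p)>a\}$. By Step 1, $F_{ij}$ is finite and nondecreasing, and $d_{ij}(p^m)\to F_{ij}(a)$ whenever $x_{ij}(p^m)$ tends to $a$ strictly from above.

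For distinct $i,j<K$ and $a,b\in\mathbb R$, choose $p^m$ with $x_{ij}=a+1/m$ and $x_{jK}=b+1/m$. Passing to the limit in $d_{ij}+d_{jK}=d_{iK}$ gives
$$F_{ij}(a)+F_{jK}(b)=F_{iK}(a+b).$$
Monotone solutions of this Pexider equation on $\mathbb R$ are affine with a common slope (Aczél, 1966). Hence $F_{iK}(a)=ca+a_i$, with the same $c\ge0$ for all $i<K$.

At $a=x_{iK}(p)$ we have $F_{iK}(a-\epsilon)\le d_{iK}(p)\le F_{iK}(a)$ for all $\epsilon>0$. So $d_{iK}=c\,x_{iK}+a_i$. Setting $a_K=0$, we obtain $S(p,k)=c\log p_k+a_k+\eta(p)$ for some function $\eta$.

*Step 3: $\eta$ is constant.* Properness gives $\eta(p)-\eta(q)\le c\sum_kq_k\log(q_k/p_k)$, and likewise with $p$ and $q$ exchanged. So $|\eta(p)-\eta(q)|=O(\|p-q\|^2)$ locally, and $\eta$ is constant. Strict properness gives $c>0$. ∎

This argument fails on binary portfolios, because the trader cannot buy contracts on joint outcomes. The next lemma replaces monotonicity. A *two-type portfolio* has $m_A$ events with data $(p_A,q_A,p_A^*)$ and $m_B$ events with data $(p_B,q_B,p_B^*)$. For each type, let $\ell=\operatorname{logit}p-\operatorname{logit}q$.

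**Lemma 3** (Two-type portfolios). *Suppose $p_A\ge p_B$ and $0<\ell_A<\ell_B$. If $m_B$ exceeds a bound depending only on $p_A,q_A,p_B,q_B$, then every undominated risky position is constant on each type, with $s_A\le s_B$ and $s_B>0$. All these positions have negative expected profit if*
$$0\le m_A(p_A^*-q_A)<m_B(q_B-p_B^*).\tag{3}$$

*Proof.* If two events of one type carry different positions, swapping them preserves the law of the profit under the forecast. Averaging them then strictly improves every strictly concave utility. So undominated positions are constant on each type.

Suppose $\delta=s_A-s_B>0$. Group one $A$-event $y_0$ with all the $B$-events. Let $n=m_B+1$, let $N$ count the successes in this group, and let $\bar q=(q_A+m_Bq_B)/n$. The profit is
$$X=Y+s_B(N-n\bar q)+\delta(y_0-q_A),$$
where $Y$ comes from the other $A$-events and is independent of the group.

Put $R=\exp(\operatorname{logit}p_A-\operatorname{logit}p_B)\ge1$. Given $N$, the odds of $y_0=1$ are $R\binom{n-1}{N-1}/\binom{n-1}{N}=RN/(n-N)$. Hence
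$$\mathbb E_p[y_0\mid N]=f(N/n),\qquad f(x)=\frac{Rx}{1+(R-1)x},$$
and $f$ is concave. Also $\operatorname{logit}f(q_B)=\operatorname{logit}p_A-\ell_B<\operatorname{logit}q_A$. So $f(\bar q)<q_A$ once $m_B$ is large.

Now hold $s_B+\delta f'(\bar q)/n$ shares of each event in the group, and leave the rest unchanged. The new profit is
$$X'=Y+s_B(N-n\bar q)+\delta f'(\bar q)(N/n-\bar q).$$
Concavity of $f$ gives
$$\mathbb E_p[X\mid Y,N]\le X'-\delta\,(q_A-f(\bar q))<X'.$$
By Jensen's inequality, $X'$ dominates $X$. This proves $s_A\le s_B$.

If $s_B\le0$, a risky position has negative mean under the forecast and is dominated by not trading. Finally, under (3), the expected profit is at most $s_B[m_A(p_A^*-q_A)-m_B(q_B-p_B^*)]<0$. ∎

*Proof of Theorem 1(b).* Define $\phi(\operatorname{logit}p)=S(p,1)-S(p,0)$. For $q<p$, put $\sigma=\phi(\operatorname{logit}p)-\phi(\operatorname{logit}q)$. Equation (1) reads $D(q,p)+D(p,q)=\sigma(p-q)$. So $\sigma>0$, and the expected score gap on such an event is
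$$\sigma(p^*-q)-D(q,p)\ge\sigma(p^*-p).\tag{4}$$

If $\phi$ is affine, Step 3 above shows that $S$ is logarithmic. Otherwise $\phi$ fails to be concave or fails to be convex. Exchanging the two outcome labels replaces $\phi(x)$ by $-\phi(-x)$, so we may assume that it is not concave. Then there are $x_1<x_2<x_3$ such that its chord slopes $c_B$ on $[x_1,x_2]$ and $c_A$ on $[x_2,x_3]$ satisfy $0<c_B<c_A$.

Cut $[x_1,x_2]$ into $j$ equal pieces of length $\ell_B$. Cut $[x_2,x_3]$ into as few equal pieces as possible of length $\ell_A<\ell_B$. As $j\to\infty$, both lengths vanish and $\ell_B/\ell_A\to1$. Some piece of the first interval has increment $\sigma_B\le c_B\ell_B$, and some piece of the second has $\sigma_A\ge c_A\ell_A$. Take their endpoints as the logits of $q_B<p_B$ and $q_A<p_A$. Then $p_B\le p_A$.

Fix $\kappa\in(1,c_A/c_B)$. Set $p_A^*=q_A+t$ and $p_B^*=q_B-\kappa t$, with $t>0$ small enough that these are probabilities for every $j$. By (4) and $p-q\le\ell$, one event of each type contributes a score gap of at least
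$$\ell_A\Big[c_A(t-\ell_A)-c_B\frac{\ell_B}{\ell_A}(\kappa t+\ell_B)\Big]$$
once $\ell_A<t$. The bracket tends to $t(c_A-\kappa c_B)>0$. Fix $j$ for which it is positive, and take $m_A=m_B$ large. Then (3) holds, and Lemma 3 yields a trap. ∎

**Remark 1.** Proper betting still profits in a trap, which shows that it is dominated there. The same holds for every other robustly profitable strategy, however much freedom the uniqueness theorem of Gu et al. leaves it.

### 3.2 How large a Brier edge is enough?

Under the Brier rule, the forecaster outperforms the market when $\|p-p^*\|^2<\|q-p^*\|^2$. Call her *$\theta$-accurate* if $\|p-p^*\|^2<\theta\|q-p^*\|^2$, with both sides summed over events on a portfolio. The *sign bet* buys one share of each outcome with $p_k>q_k$.

**Theorem 2** (Sharp Brier thresholds).

*(a) Let $K\ge3$ and $\theta_K=K/(2\lfloor K^2/4\rfloor)$. On a single event, the sign bet is undominated and has positive expected profit whenever the forecaster is $\theta_K$-accurate. For every $\theta\in(\theta_K,1]$, there is a trap in which she is $\theta$-accurate.*

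*(b) For every $\theta\in(0,1]$, there is a trap on a binary portfolio in which she is $\theta$-accurate.*

Thus $\theta_3=3/4$, $\theta_4=1/2$, and $\theta_K\sim2/K$. Part (a) measures the largest possible angle between $p-q$ and the cone of monotone positions; its proof is in Appendix A.1.

*Proof of Theorem 2(b).* For an integer $k\ge3$, take the following toss-ups and long shots.

| Type | Number of events | Price | Forecast | Truth |
|---|---|---|---|---|
| $A$ | $m$ | $0.5$ | $0.55$ | $0.55$ |
| $B$ | $km$ | $1/k$ | $1.25/k$ | $0.9/k$ |

Here $p_A\ge p_B$ and $\ell_A=\log(11/9)<\log1.25<\ell_B$. Condition (3) reads $0\le0.05m<0.1m$, so Lemma 3 applies for large $m$. The forecaster's squared error is $0.35^2m/k$, while the market's exceeds $0.05^2m$. Their ratio is below $49/k$, and $k$ is arbitrary. ∎

The forecaster is exactly right about the toss-ups and slightly overrates the long shots. The Brier score barely registers that error, but every risk-averse trader stakes enough on it to lose.

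### 3.3 Robust traders lie between proper betting and Kelly betting

Theorem 1(a) rules out all non-logarithmic rules for every regular utility. To study the logarithmic rule, we use a counterpart of the profit decomposition of Gu et al., in which a Jensen term plays the role of the Bregman divergence.

**Lemma 4** (Decomposition for an optimal bet). *If $\pi$ is optimal for a regular $u$ at wealth $w$, then for every outcome $y$,*
$$\log\frac{h(w+\pi_y)}{h(w)}=\underbrace{\log\frac{p_y}{q_y}}_{\text{score gap}}+\underbrace{\log\frac{\sum_kq_k\,h(w+\pi_k)}{h(w)}}_{\text{Jensen term }J}.\tag{5}$$

*Proof.* Multiplying (2) by $q_k$ and summing gives $\mu=\sum_kq_kh(w+\pi_k)$. Substitute this into (2) at $k=y$. ∎

**Theorem 3** (Robust utilities). *Let $K\ge3$, let $S$ be strictly proper, and let $u$ be regular. Fix $w\in I$ and put $\tau=T(w)$. Optimal betting at wealth $w$ is robustly profitable under $S$ if and only if $S$ is logarithmic and*
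$$1+\frac x\tau\;\le\;\frac{u'(w)}{u'(w+x)}\;\le\;e^{x/\tau}\qquad\text{whenever }w+x\in I.\tag{6}$$
*In that case $\pi_y\ge\tau\log(p_y/q_y)$ for every outcome $y$.*

*Condition (6) holds at every $w$ if and only if $1/u'$ is convex and log-concave. For $u\in C^3$, this is equivalent to $0\le T'\le1$.*

*Proof.* Write $H(x)=h(w+x)/h(w)$, so that $H(0)=1$ and $H'(0)=1/\tau$.

*Sufficiency.* The left inequality of (6) and $q\cdot\pi=0$ give $J\ge0$. The right inequality and (5) then give $\pi_y/\tau\ge\log H(\pi_y)\ge\log(p_y/q_y)$. Take expectations under $p^*$.

*Necessity.* By Theorem 1(a), $S$ is logarithmic. Fix $x_1<0<x_2$ with $w+x_1\in I$, and choose $\alpha\in(0,1)$ with $\alpha x_1+(1-\alpha)x_2=0$. Take
$$\pi=(x_1,x_2,0,\dots,0),\qquad q_1=\epsilon\alpha,\qquad q_2=\epsilon(1-\alpha),$$
with the remaining price mass spread evenly. This $\pi$ is optimal for some forecast, and
$$J=\log\big(1+\epsilon[\alpha H(x_1)+(1-\alpha)H(x_2)-1]\big).$$

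Under $p^*=\mathbf 1_3$, the profit is zero and the logarithmic score gap is $-J$. Robust profitability therefore forces $J\ge0$, that is,
$$\frac{H(x_1)-1}{x_1}\le\frac{H(x_2)-1}{x_2}.$$
Letting either $x_1$ or $x_2$ tend to zero gives the left inequality of (6).

Under $p^*=(\alpha,1-\alpha,0,\dots,0)$, the expected profit is again zero. So the gap $\alpha\log H(x_1)+(1-\alpha)\log H(x_2)-J$ is nonpositive. As $\epsilon\to0$ we have $J\to0$, whence
$$\frac{\log H(x_2)}{x_2}\le\frac{\log H(x_1)}{x_1}.$$
The same two limits give the right inequality of (6).

*All wealth levels.* Condition (6) says that $h$ lies above its tangent at $w$ and $\log h$ lies below its tangent at $w$. This holds at all $w$ exactly when $h$ is convex and $\log h$ is concave. Finally, $(\log h)'=1/T$ and $T'=1-hh''/(h')^2$. ∎

**Remark 2** (The two extremes). The right side of (6) is attained by exponential utility, which is logarithmic proper betting. The left side is attained by logarithmic utility, which is Kelly betting. Constant relative risk aversion $\gamma$ gives $h(w)=w^\gamma$, so such a trader is robustly profitable exactly when $\gamma\ge1$.

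**Remark 3** (One binary event). Theorems 1(a) and 3 need $K\ge3$. On one binary event, any bet in the direction of the forecast is robustly profitable under every strictly proper rule.

### 3.4 Implications and market considerations

#### 3.4.1 Realized scores and reinvestment

Suppose events resolve one after another. Starting from wealth $w_0$, the forecaster places the myopically optimal bet (2) at her current wealth in each round. Let $W_n$ be her wealth after $n$ rounds.

**Theorem 4** (Reinvestment). *Let $K\ge2$, let $S$ be strictly proper, let $u$ be regular, and fix $w_0\in I$. The following are equivalent.*

*(i) On every finite sequence of forecasts, prices and outcomes, a positive total realized score gap implies $W_n>w_0$.*

*(ii) $S$ is logarithmic and $1/u'$ is convex.*

*Under (ii), every sequence satisfies*
$$\sum_{t=1}^n\log\frac{p^t_{y_t}}{q^t_{y_t}}\le\log\frac{u'(w_0)}{u'(W_n)}.\tag{7}$$

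*Proof sketch.* Convexity makes each Jensen term nonnegative, and (5) telescopes. Conversely, when a disagreement is split into many small ones, the Jensen terms become negligible. Wealth then tracks the logarithmic score, which forces $S$ to be logarithmic. A failure of convexity produces a cycle that gains score and earns nothing. Appendix A.2 gives the full proof.

#### 3.4.2 When the market price has bounded regret

Consider a closed market with total wealth $M$. Traders trade with each other at a common price, and no trader's wealth can become negative in any outcome. The market's *regret* to a trader is the left side of (7).

**Corollary 1.** *Suppose a trader has regular utility on $(0,\infty)$, starts with $w_0\in(0,M)$, and bets myopically.*

*(a) If $1/u'$ is convex on $(0,M)$, the regret is at most $\log(u'(w_0)/u'(M))$, whatever the other traders do.*

*(b) Otherwise, there is a sequence of beliefs, outcomes and competitive equilibria with a single Kelly counterparty along which the regret grows linearly.*

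The proof is in Appendix A.3. For relative risk aversion $\gamma\ge1$, the bound is $\gamma\log(M/w_0)$. The case $\gamma=1$ is the regret theorem of Beygelzimer et al. (2012).

#### 3.4.3 Price impact, spreads and fees

Let a position cost $C(s)$, where $C:\mathbb R^K\to(-\infty,\infty]$ is convex and $C(0)=0$. This covers cost-function market makers, and order books with spreads, finite depth and per-share fees. The positive results survive without any liquidity assumption, provided the forecaster is compared with the marginal price *after* her trade.

**Corollary 2.** *Let $s$ be optimal for a regular $u$ at wealth $w$, with net profit $\pi_k=s_k-C(s)$. Define $r\in\Delta^\circ$ by $r_k\propto p_ku'(w+\pi_k)$. Then $r$ is a subgradient of $C$ at $s$. If (6) holds, then $\pi_y\ge T(w)\log(p_y/r_y)$ for all $y$. If $1/u'$ is convex, then (7) holds for a sequence of such trades with $r^t$ in place of $q^t$.*

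*Proof.* Let $s'$ have finite cost and profit $\pi'$. By convexity, $s+t(s'-s)$ earns at least $\pi+t(\pi'-\pi)$ for $t\in[0,1]$. Optimality as $t\downarrow0$ gives $r\cdot(\pi'-\pi)\le0$, which is the subgradient inequality. Taking $s'=0$ gives $r\cdot\pi\ge0$.

By the definition of $r$, identity (5) holds with $r$ in place of $q$. Under either hypothesis, $h$ lies above its tangent at $w$, so $J\ge\log(1+r\cdot\pi/T(w))\ge0$. The first bound follows as in Theorem 3, and the second by telescoping. ∎

That a risk-averse trader moves a market maker's price to her risk-neutral probability $r$ was observed by Chakraborty and Das (2015).

## 4 Conclusion

Every strictly proper rule has a strategy that converts its accuracy edge into profit. In both of our settings, only the logarithmic rule has one that a risk-averse believer in the forecast could always choose. On events with at least three outcomes, the regular utilities that obtain this guarantee run from logarithmic proper betting to Kelly betting.

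Several questions remain. Our traps are worst-case instances, and we have not measured how often real forecasts resemble them. Dominance is judged under the stated forecast, so a trader who distrusts that forecast may still have good reason to use another rule's proper bet. Finally, we do not know which utilities besides the exponential are robustly profitable when many binary bets must be placed simultaneously.

## A Omitted proofs

### A.1 Proof of Theorem 2(a)

**The sign bet is undominated.** If $p=q$, it is the zero position, which is optimal for every concave utility. Otherwise let $P=\{k:p_k>q_k\}$. The profit takes a high value on $P$ and a low value off $P$. The ratios $q_k/p_k$ are below $1$ on $P$ and at least $1$ off $P$. So there is a strictly increasing, strictly concave $u$, with kinks at the two profit levels, for which $q_k/p_k$ is a supergradient at $\pi_k$ for every $k$. Any profit vector $\pi'$ then satisfies
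$$\mathbb E_pu(\pi')-\mathbb E_pu(\pi)\le q\cdot(\pi'-\pi)=0.$$

**The sign bet profits.** Let the forecaster be $\theta_K$-accurate, so that $p\ne q$. Put $v=p-q$, $z=p^*-q$, $a=|P|$, $b=K-a$ and $\nu=\sum_{k\in P}v_k$. The centered position $\bar s=\mathbf 1_P-\frac aK\mathbf 1_{[K]}$ has expected profit $\bar s\cdot z$. Moreover,
$$\bar s\cdot v=\nu,\qquad\|\bar s\|^2=ab/K,\qquad\|v\|^2\le2\nu^2.$$
So the cosine of the angle between $\bar s$ and $v$ is at least $\sqrt{K/(2ab)}\ge\sqrt{\theta_K}$.

Since $\|z-v\|<\sqrt{\theta_K}\,\|z\|$, the angle between $v$ and $z$ is less than $\arcsin\sqrt{\theta_K}$. The two angles sum to less than a right angle, so $\bar s\cdot z>0$.

**The threshold is sharp.** Now let $a=\lfloor K/2\rfloor$, $b=K-a$, $P=\{1,\dots,a\}$ and $Q=[K]\setminus P$. Define
$$v^0=\mathbf 1_1-\mathbf 1_K,\qquad e=\frac{\mathbf 1_P}a-\frac{\mathbf 1_Q}b,\qquad z^0=\frac{v^0-e}{1-\theta_K}.$$
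We have $\|e\|^2=v^0\cdot e=2\theta_K$. It follows that $z^0\cdot v^0=2$ and $\|z^0\|^2=2/(1-\theta_K)$, and hence $\|z^0-v^0\|^2=\theta_K\|z^0\|^2$.

Given $\theta>\theta_K$, choose $\epsilon>0$ so small that $v=v^0+\epsilon e$ and $z=z^0-\epsilon v$ satisfy $\|z-v\|^2<\theta\|z\|^2$. The vector $v$ is positive on $P$ and negative on $Q$. Choose $q\in\Delta^\circ$ with $q_1=q_K$ and the other coordinates so small that
$$|v_k|/q_k>\max(|v_1|/q_1,\,|v_K|/q_K)\qquad\text{for }1<k<K.$$
For small $\delta>0$, set $p=q+\delta v$ and $p^*=q+\delta z$. The forecaster is $\theta$-accurate.

By Lemma 1, an undominated risky $\pi$ has $\pi_k\ge\pi_1$ on $P$ and $\pi_k\le\pi_K$ on $Q$. Therefore $\pi\cdot z^0\le0$. Lemma 1 also gives $\pi\cdot v>0$. Hence $p^*\cdot\pi=\delta\,\pi\cdot z<0$. ∎

### A.2 Proof of Theorem 4

Assume (ii). Jensen's inequality and $q\cdot\pi=0$ give $J\ge0$ in each round. Summing (5) gives (7), and (7) implies (i) because $u'$ is strictly decreasing.

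Now assume (i).

**Step 1: small disagreements have negligible Jensen terms.** Let $\psi$ be the inverse of $\log h$. It is $C^1$ on $\mathbb R$ with $\psi'>0$. Consider a round in which $z=\log h(w)$ lies in a fixed compact set and all $x_k=\log(p_k/q_k)$ are $O(1/m)$.

By (5), $w+\pi_k=\psi(z+x_k+J)$. Since $q\cdot\pi=0$, the numbers $x_k+J$ cannot all have the same strict sign, so $|J|\le\max_k|x_k|$. Uniform continuity of $\psi'$ on compact sets now gives
$$0=q\cdot\pi=\psi'(z)\Big(\sum_kq_kx_k+J\Big)+o(1/m).$$
Also $\sum_kq_ke^{x_k}=1$ implies $\sum_kq_kx_k=O(1/m^2)$. Thus $J=o(1/m)$, uniformly.

**Step 2: a finite list of triples $(p,q,y)$ with negative total logarithmic gap has nonpositive total $S$-gap.** Replace each triple by $m$ rounds with the same outcome $y$. In round $t=0,\dots,m-1$, use the price $q+\frac tm(p-q)$ and the forecast $q+\frac{t+1}m(p-q)$. Both kinds of gap telescope, so their totals are unchanged. The partial sums of the logarithmic gaps are bounded in absolute value by some $L$ independent of $m$.

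For large $m$, induction over the $O(m)$ rounds, using (5) and Step 1, shows that $\log h(W_t)$ stays within $L+1$ of $\log h(w_0)$. The Jensen terms therefore sum to $o(1)$. By (5), the final wealth is below $w_0$ for large $m$. By (i), the total $S$-gap is nonpositive.

**Step 3: $S$ is logarithmic.** Take two triples with logarithmic gaps $a\ne0$ and $b$, and $S$-gaps $a'$ and $b'$. Repeat them, exchanging $p$ and $q$ to obtain negative multiples. Step 2 shows that for all integers $i,j$,
$$ia+jb<0\implies ia'+jb'\le0.$$
Integer directions are dense, so $(a',b')=c(a,b)$ with $c=a'/a\ge0$. Fixing the first triple and varying the second gives $g_y(p,q)=c\log(p_y/q_y)$ for all $p,q,y$. Strict properness gives $c>0$.

**Step 4: $h$ is convex.** Suppose it is not. Then some wealth $w$ and some two-valued profit vector with $q\cdot\pi=0$ have $J=-\beta<0$. (If $K>2$, split one of the two values over several outcomes.) This bet is optimal for some forecast. Let $w'$ be one of the wealth levels to which it leads.

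The trader can move from any $v\in I$ to any $v'\in I$ in one round with $|J|$ arbitrarily small. To do so, take
$$q_1=\epsilon,\qquad\pi_1=v'-v,\qquad\pi_k=-\frac{\epsilon(v'-v)}{1-\epsilon}\quad(k>1),$$
choose the forecast that makes $\pi$ optimal, and let outcome 1 occur. Then $J\to0$ as $\epsilon\to0$.

Run the three-round cycle $w_0\to w\to w'\to w_0$, with $|J|<\beta/4$ in the first and last rounds. By (5), its total logarithmic gap exceeds $\beta/2$, while its profit is zero. This contradicts (i). ∎

### A.3 Proof of Corollary 1

For (a), the trader's wealth is at most $M$ in every outcome of every round. By continuity, $h$ is convex on $(0,M]$, so all Jensen terms are nonnegative and (7) holds. Now use $W_n\le M$.

For (b), carry out Step 4 of Appendix A.2 with all wealth levels in $(0,M)$. In each round, give the Kelly counterparty the forecast proportional to $q_k(M-w-\pi_k)$, where $w$ is our trader's current wealth. By (2), the counterparty's optimal profit vector is $-\pi$, so $q$ is a competitive equilibrium price. Each repetition of the cycle restores both wealths and adds more than $\beta/2$ to the regret. ∎
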